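# FEASIBLE INERTIAL PROJECTION ALGORITHMS OF OPTIMAL ORDER FOR VARIATIONAL INEQUALITIES THAT ARE MONOTONE ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed projection algorithms replace the feasible set by half-spaces, so they usually evaluate the mapping at infeasible points and need it to be monotone there. We remove this requirement at no cost in the order of complexity. Let $C=\{x\in X\mid c(x)\le0\}$, where $X$ is a bounded closed convex subset of a Hilbert space and $c$ is convex with a $\nu$-Hölder (sub)gradient, $0\le\nu\le1$. Suppose that a Slater point and a radius of $X$ are given, and that $F$ is defined, monotone and Lipschitz continuous on $C$ only. Given the smoothness constants, we compute $x\in C$ with $\sup_{v\in C}\langle F(x),x-v\rangle\le\varepsilon$ from $O(1/\varepsilon)$ values of $F$, all at strictly feasible points, and $O(\varepsilon^{-2/(1+3\nu)})$ linearizations of $c$. Each projection is onto $X$ or onto its intersection with one half-space. In infinite dimension, no deterministic method improves either order. We also give a line search algorithm that needs no smoothness constant and attains the optimal order of the sum of the two counts.

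**Key words:** *variational inequality problem, monotone mapping, relaxed projection, inertial method, feasible method, oracle complexity*

**Mathematics Subject Classification:** *65K15, 47J20, 47J25, 90C60*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $F:C\to\mathcal H$. The variational inequality $VI(C,F)$ asks for $x^*\in C$ satisfying

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $SOL(C,F)$ for the set of solutions and measure the error of $x\in C$ by

$$\operatorname{gap}(x):=\sup_{v\in C}\langle F(x),x-v\rangle .$$

For monotone $F$, this dominates the *weak gap* $\sup_{v\in C}\langle F(v),x-v\rangle$.

If $F$ is monotone and Lipschitz continuous and $C$ is bounded, then $\operatorname{gap}(x)\le\varepsilon$ can be reached with $O(1/\varepsilon)$ values of $F$ and projections onto $C$ [7]. When $C$ is a level set of a convex function $c$, these projections may be expensive. Fukushima [10] replaced them by projections onto half-spaces obtained by linearizing $c$. Extragradient versions were studied by Censor, Gibali and Reich [8] and by He and Wu [13]. Zhang, Yang and Zhang [23] built the half-space at an inertial point and combined it with Tseng's correction [20]. They proved weak convergence, with a best residual of order $k^{-1/2}$. Their step size uses a constant $M'$ such that $\|F\|\le M'\|c'\|$ on $\partial C$, and they asked how this condition could be weakened.

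Later work has considered complexity for $C=\{x\in X\mid c(x)\le0\}$, with a simple set $X$ and smooth $c$. The usual aim is to bring the weak gap and the constraint violation below $\varepsilon$. The primal method of [22] does so in $O(\varepsilon^{-2})$ iterations without Lipschitz continuity of $F$. For Lipschitz $F$, Boob, Deng and Khalafi [4] use $O(1/\varepsilon)$ values of $F$ and of $c'$. The best result known to us is due to Wu, Luo and Ouyang [21], whose parameter-free method uses $O(1/\varepsilon)$ values of $F$ and $O(\varepsilon^{-1/2})$ values of $c'$.

In [23] the mapping must be monotone on $\mathcal H$, and in [21] on $X$, although (1.1) involves only its values on $C$. This is a real restriction: a monotone Lipschitz mapping on $C$ may have no continuous monotone extension (Example 5.1). Feasibility can be enforced, as in the moving balls method for minimization [1], or in the strongly convergent method of Díaz Millán [9], which builds its operator cuts at feasible points. But approximating a projection onto $C$ before every evaluation of $F$ costs at least one linearization each time, and so loses the bound $O(\varepsilon^{-1/2})$.

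In this paper, we show that monotonicity outside $C$ is not needed. We assume that $X$ is bounded, that a Slater point and a radius of $X$ are given, and that $c'$ is $\nu$-Hölder with $\nu\in[0,1]$. The mapping $F$ is monotone and Lipschitz continuous on $C$ only. With the smoothness constants known, Theorem 4.8 gives a strictly feasible $x$ with $\operatorname{gap}(x)\le\varepsilon$ from

$$O(1/\varepsilon)\ \text{ values of }F\text{ in }C\qquad\text{and}\qquad O\big(\varepsilon^{-2/(1+3\nu)}\big)\ \text{ values of }(c,c').$$

Both orders are optimal for deterministic methods in infinite dimension, even for mappings that are monotone on all of $\mathcal H$. For $\nu=1$ they are the orders of [21]. Here they hold without access to $F$ outside $C$, with exact feasibility, and for the gap in place of the weak gap. The case $\nu=0$ covers nonsmooth Lipschitz constraints. The constant $M'$ is not needed. Theorem 3.10 treats a line search algorithm that uses no smoothness constants, but evaluates $F$ and $c$ at the same frequency.

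Accelerated methods produce points that satisfy one linearized constraint each, and only a running average of these points is nearly feasible. We evaluate $F$ at the running averages. A single Lyapunov function then controls both the gap and the distance of $c$ below zero (Lemma 3.8).

Several ingredients are known. The averaging scheme is that of Auslender and Teboulle [2], used with linearized constraints in [24, 21]. Our gap estimates follow Nesterov's excessive gap technique [17]. The use of monotonicity in Lemma 3.7 is familiar from best response dynamics and Frank–Wolfe methods [14, 15]. Weighted differences of consecutive values of $F$ drive the method of Boţ, Csetnek and Nguyen [5]. Reusing one oracle value for many steps is Lan's sliding idea [16], and Hölder gradients are handled as in [18].

## 2 Preliminaries

For a nonempty closed convex set $K\subseteq\mathcal H$, we denote the metric projection onto $K$ by $P_K$.

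**Definition 2.1.** A mapping $F:K\to\mathcal H$ is

(i) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$;

(ii) *$L$-Lipschitz continuous* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in K$.

We often use the identity

$$2\langle a-b,y-v\rangle=\|a-v\|^2-\|b-v\|^2-\|a-y\|^2+\|b-y\|^2.\tag{2.1}$$

**Lemma 2.2** ([3])**.** *For $x\in\mathcal H$ and $v\in K$,*

(i) $\langle P_K(x)-x,P_K(x)-v\rangle\le0$;

(ii) $\|P_K(x)-v\|^2\le\|x-v\|^2-\|x-P_K(x)\|^2$.

**Lemma 2.3** ([6])**.** *Let $K$ be bounded, and let $F:K\to\mathcal H$ be monotone and continuous. Then $SOL(K,F)$ is nonempty, closed and convex. It consists of the points $x\in K$ such that $\langle F(v),x-v\rangle\le0$ for all $v\in K$. As $\beta\downarrow0$, the unique solution of $VI(K,F+\beta I)$ converges strongly to $P_{SOL(K,F)}(0)$.*

**Lemma 2.4.** *Let $\tau_0=1$, $\theta_k\in(0,\frac12]$ and $\tau_k=(1-\theta_k/2)\tau_{k-1}$. Then $\frac34\tau_{k-1}\le\tau_k\le\tau_{k-1}$ and, for $q\ge\frac12$,*

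$$\sum_{j=1}^k\frac{\theta_j}{\tau_j}\le\frac2{\tau_k},\qquad\sum_{j=1}^k\frac{\theta_j}{\tau_{j-1}^q}\le\frac4{\tau_k^q}.$$

*Proof.* The first claim is clear. We have $\tau_j^{-1}-\tau_{j-1}^{-1}=\theta_j/(2\tau_j)$. Since $(1-t)^{-q}\ge1+qt$, we also have $\tau_j^{-q}-\tau_{j-1}^{-q}\ge\frac14\theta_j\tau_{j-1}^{-q}$. Sum these relations over $j$. □

## 3 Feasible Inertial Algorithm

From now on, $X\subseteq\mathcal H$ is closed and convex, and

$$C:=\{x\in X\mid c(x)\le0\}.$$

We work under the following conditions.

**Assumption 3.1.** We are given $x_0\in X$ with $\sigma:=-c(x_0)>0$, and $D>0$ such that $\|x-x_0\|\le D$ for all $x\in X$.

**Assumption 3.2.** The mapping $F:C\to\mathcal H$ is monotone and $L$-Lipschitz continuous on $C$.

**Assumption 3.3.** The function $c:X\to\mathbb R$ is convex, and a subgradient $c'(x)$ is available at each $x\in X$. For some $\nu\in[0,1]$,

$$\|c'(x)-c'(y)\|\le L_1\|x-y\|^\nu,\quad\forall x,y\in X,\ x\ne y.$$

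Fix $G>0$ with $G\ge\|F(x_0)\|$. Substitute $x_0+Dx$ for $x$, divide $F$ by $G$, and divide $c$ by $\sigma$. The gap is then divided by $GD$, and $L,L_1$ may be replaced by

$$\max\{1,LD/G\},\qquad\max\{1,L_1D^{1+\nu}/\sigma\}.$$

Therefore, except in the statement of Theorem 4.8 and in Section 5, we assume

$$x_0=0,\quad\sup_{x\in X}\|x\|\le1,\quad c(0)=-1,\quad\|F(0)\|\le1,\quad L,L_1\ge1.\tag{3.1}$$

Put $q:=2/(1+3\nu)\in[\frac12,2]$ and $\ell_\omega(x):=c(\omega)+\langle c'(\omega),x-\omega\rangle$. Since $c(x)-\ell_\omega(x)\le\langle c'(x)-c'(\omega),x-\omega\rangle$, we have

$$\ell_\omega(x)\le c(x)\le\ell_\omega(x)+L_1\|x-\omega\|^{1+\nu},\quad\forall x,\omega\in X.\tag{3.2}$$

For $\delta\in[0,1]$, define

$$C(\delta):=\{x\in X\mid c(x)\le-\delta\},\qquad Q(\omega,\delta):=\{x\in X\mid\ell_\omega(x)\le-\delta\}.$$

Then $0\in C(\delta)\subseteq Q(\omega,\delta)$.

### 3.1 Algorithm and Convergence Analysis

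All our algorithms start from $x_0=z_0=0$ and $\tau_0=1$. Given $x_{k-1}\in C$, $z_{k-1}\in X$, $\tau_{k-1}$ and a number $\theta\in(0,\frac12]$, set

$$\begin{gathered}\tau=\Big(1-\frac\theta2\Big)\tau_{k-1},\qquad\alpha=\frac{1-\theta}{1-\theta/2},\qquad u=\alpha z_{k-1},\\ p(y)=(1-\theta)x_{k-1}+\theta y,\qquad\omega=p(u),\qquad C_k=Q(\omega,\tau/2),\\ T(x)=u-\frac1\tau\big(F(x)-(1-\theta)F(x_{k-1})\big)\quad(x\in C).\end{gathered}\tag{3.3}$$

Both $u$ and $\omega$ lie in $X$. We test points $y\in C_k$ by the inequality

$$c(p(y))-\ell_\omega(p(y))\le\frac\tau{60}\big(\theta+\|y-u\|^2\big).\tag{3.4}$$

Once $\theta$ and $y$ are chosen, the update is

$$\theta_k=\theta,\qquad\tau_k=\tau,\qquad x_k=p(y),\qquad z_k=P_{C_k}(T(x_k)).\tag{3.5}$$

We call this update *admissible* if $y\in C_k$ satisfies (3.4) and

$$\langle y-T(x_k),y-z_k\rangle-\tfrac12\|y-z_k\|^2\le\tfrac14\|y-u\|^2.\tag{3.6}$$

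The left side of (3.6) is the regularized gap function [11] of the mapping $y\mapsto y-T(p(y))$ on $C_k$.

**Algorithm 3.4** (Line search algorithm for (1.1))**.**

**Initialization:** Set $x_0=z_0=0$, $\tau_0=1$, $\theta_0=\frac12$ and $k=1$.

**Step 1.** Set $\theta=\min\{\frac12,2\theta_{k-1}\}$.

**Step 2.** Form (3.3) and compute $y^0=P_{C_k}(u)$. If $y^0$ violates (3.4), halve $\theta$ and repeat Step 2.

**Step 3.** Compute $y=P_{C_k}(T(p(y^0)))$. Test first (3.4) and then

$$\|F(p(y))-F(p(y^0))\|\le\tfrac23\tau\|y-u\|.\tag{3.7}$$

As soon as a test fails, halve $\theta$ and return to Step 2.

**Step 4.** Update by (3.5), set $k\leftarrow k+1$ and go to Step 1.

**Remark 3.5.** (i) If $X$ is a ball, the projection of a point $a$ onto $Q(\omega,\delta)$ is explicit. Either it is $P_X(a)$, or it is found by projecting $a$ onto the hyperplane $\{\ell_\omega=-\delta\}$ and then onto the ball that $X$ cuts from this hyperplane.

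(ii) If the previous iteration had $z_{k-1}=y$, then

$$p(z_{k-1})=x_{k-1}+\theta(\theta_{k-1}^{-1}-1)(x_{k-1}-x_{k-2}).$$

Thus $\omega$ is an inertial point, pulled slightly towards $x_0$ by the factor $\alpha$.

(iii) Our proofs use only (3.2) and the convexity and continuity of $c$ and $\ell_\omega$. They therefore apply to finitely many constraints $c_i$ satisfying Assumption 3.3. One takes $c=\max_ic_i$ and lets $\ell_\omega$ be the maximum of the linearizations. The sets $Q(\omega,\delta)$ then involve one half-space per constraint, and the bounds are unchanged.

We first show that $F$ is never needed outside $C$.

**Lemma 3.6.** (i) *If $0<\vartheta\le(\tau/(60L_1))^q$, then*

$$L_1(\vartheta r)^{1+\nu}\le\frac\tau{60}(\vartheta+r^2),\quad\forall r\ge0.$$

*In particular, (3.4) holds for all $y\in C_k$ if $\theta\le(\tau_{k-1}/(80L_1))^q$.*

(ii) *If $c(x_{k-1})\le-\tau_{k-1}/2$ and $y\in C_k$ satisfies (3.4), then*

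$$c(p(y))\le(1-\theta)c(x_{k-1})-\frac{\theta\tau}2+\frac\tau{60}\big(\theta+\|y-u\|^2\big)<0.$$

*Proof.* (i) The weighted arithmetic-geometric mean inequality gives

$$(\vartheta r)^{1+\nu}=\vartheta^{1/q}\,\vartheta^{(1-\nu)/2}(r^2)^{(1+\nu)/2}\le\vartheta^{1/q}(\vartheta+r^2).$$

This proves the first claim. The second follows from (3.2), because $p(y)-\omega=\theta(y-u)$ and $\tau\ge\frac34\tau_{k-1}$.

(ii) We have

$$\ell_\omega(p(y))\le(1-\theta)\ell_\omega(x_{k-1})+\theta\ell_\omega(y)\le(1-\theta)c(x_{k-1})-\theta\tau/2.$$

Adding (3.4) gives the first inequality. Since $\|y-u\|\le2$, its right side is at most $-\frac\tau2+\frac\tau{60}\cdot\frac92<0$. □

Define $d(z,v):=\frac12\|z-v\|^2-\frac12\|v\|^2$. This function is affine in $v$.

**Lemma 3.7.** *With the notation (3.3), let $x=p(y)\in C$. For all $v,z\in\mathcal H$,*

(i) $\langle F(x),x-v\rangle\le(1-\theta)\langle F(x_{k-1}),x_{k-1}-v\rangle+\tau\langle u-T(x),y-v\rangle$;

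(ii) $\tau\,d(\alpha z,v)\le(1-\theta)\tau_{k-1}\,d(z,v)$.

*Proof.* (i) Note that $x-y=(1-\theta)(x_{k-1}-y)$ and $x-x_{k-1}=\theta(y-x_{k-1})$. Hence the left side minus the right side equals

$$\langle F(x),x-y\rangle-(1-\theta)\langle F(x_{k-1}),x_{k-1}-y\rangle=-\frac{1-\theta}\theta\langle F(x)-F(x_{k-1}),x-x_{k-1}\rangle\le0.$$

(ii) Since $0\le\alpha\le1$, we have $d(\alpha z,v)=\frac{\alpha^2}2\|z\|^2-\alpha\langle z,v\rangle\le\alpha\,d(z,v)$. Moreover, $\tau\alpha=(1-\theta)\tau_{k-1}$. □

The next lemma is the basis of all our upper bounds. The term $\rho_j$ that is gained in the gap estimate pays for the linearization error in the constraint.

**Lemma 3.8.** *Let $\theta_j,\tau_j$ be as in Lemma 2.4. Let $x_0=0$, $x_1,\dots,x_k\in C$ and $\rho_1,\dots,\rho_k\ge0$. Let $W_0,\dots,W_k$ be continuous affine functions with $W_0(v)=-\langle F(0),v\rangle$. Suppose that, for $1\le j\le k$,*

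$$W_j(v)\ge\langle F(x_j),x_j-v\rangle-\tau_j\|v\|^2,\quad\forall v\in C,\tag{3.8}$$

$$W_j(v)\le(1-\theta_j)W_{j-1}(v)-\tfrac14\tau_j\rho_j,\quad\forall v\in C(\tau_j/2),\tag{3.9}$$

$$c(x_j)\le(1-\theta_j)c(x_{j-1})-\tfrac12\theta_j\tau_j+\tfrac1{60}\tau_j(\theta_j+\rho_j).\tag{3.10}$$

*Then*

$$\operatorname{gap}(x_k)\le4\tau_k\qquad\text{and}\qquad c(x_k)\le-\tau_k/2.\tag{3.11}$$

*Proof.* Put

$$a_j:=\sup_{v\in C}W_j(v)+\tau_j,\qquad b_j:=W_j(0)+1,\qquad E_j:=a_j+\tau_jb_j.$$

Inequality (3.8) also holds for $j=0$. It gives $a_j\ge\operatorname{gap}(x_j)\ge0$. By monotonicity, it also gives

$$W_j(0)\ge\langle F(x_j),x_j\rangle\ge\langle F(0),x_j\rangle\ge-1.$$

So $b_j\ge0$ and $E_j\ge\operatorname{gap}(x_j)\ge0$. Moreover, $E_0\le3$.

Let $v\in C$. By convexity, $c(v/(1+\tau_j))\le-\tau_j/(1+\tau_j)\le-\tau_j/2$. Apply (3.9) at $v/(1+\tau_j)$ and multiply by $1+\tau_j$. As $W_j$ and $W_{j-1}$ are affine,

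$$W_j(v)+\tau_jW_j(0)\le(1-\theta_j)\big(W_{j-1}(v)+\tau_jW_{j-1}(0)\big)-\tfrac14\tau_j\rho_j.$$

Taking the supremum over $v\in C$, we obtain

$$\begin{aligned}E_j-2\tau_j&\le(1-\theta_j)(a_{j-1}-\tau_{j-1}+\tau_jb_{j-1}-\tau_j)-\tfrac14\tau_j\rho_j\\&\overset{(a)}\le(1-\theta_j)(E_{j-1}-2\tau_j)-\tfrac14\tau_j\rho_j,\end{aligned}$$

where (a) uses $\tau_j\le\tau_{j-1}$ and $b_{j-1}\ge0$. That is,

$$E_j\le(1-\theta_j)E_{j-1}+2\theta_j\tau_j-\tfrac14\tau_j\rho_j.\tag{3.12}$$

If $E_{j-1}\le4\tau_{j-1}$, then $E_j\le(4-2\theta_j)\tau_{j-1}=4\tau_j$. The first claim follows by induction.

Next put $S_j:=c(x_j)+E_j/15$, so that $S_0\le-\frac45$. When we add (3.10) to $\frac1{15}$ times (3.12), the terms containing $\rho_j$ cancel:

$$S_j\le(1-\theta_j)S_{j-1}-\tfrac7{20}\theta_j\tau_j\overset{(b)}\le(1-\theta_j)S_{j-1}-\tfrac14\theta_j\tau_{j-1},$$

where (b) uses $\tau_j\ge\frac34\tau_{j-1}$. Thus $S_{j-1}\le-\tau_{j-1}/2$ implies $S_j\le-\tau_j/2$. Since $c(x_k)\le S_k$, the second claim follows. □

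**Lemma 3.9.** *If the first $k$ updates are admissible, then $x_1,\dots,x_k\in C$ and (3.11) holds.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Define

$$W_j(v):=\langle F(x_j),x_j-v\rangle+\tau_jd(z_j,v).$$

These functions satisfy (3.8). Consider iteration $k$, and put $\rho_k:=\|y-u\|^2$. By the induction hypothesis and Lemma 3.6(ii), $x_k\in C$ and (3.10) holds.

Write $T=T(x_k)$ and let $v\in C(\tau/2)\subseteq C_k$. Then

$$\begin{aligned}\langle u-T,y-v\rangle&=\langle u-y,y-v\rangle+\langle y-T,y-z_k\rangle+\langle y-T,z_k-v\rangle\\&\overset{(c)}\le\langle u-y,y-v\rangle+\tfrac14\rho_k+\tfrac12\|y-z_k\|^2+\langle y-z_k,z_k-v\rangle\\&\overset{(d)}=d(u,v)-d(z_k,v)-\tfrac14\rho_k,\end{aligned}$$

where (c) follows from (3.6) and Lemma 2.2(i), and (d) from (2.1). Insert this into Lemma 3.7(i), and apply Lemma 3.7(ii) to $u=\alpha z_{k-1}$. This gives (3.9), and Lemma 3.8 applies. □

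### 3.2 Convergence rate of Algorithm 3.4

Put $\bar\theta(t):=\min\{t/(2L),(t/(80L_1))^q\}$.

**Theorem 3.10.** *Suppose that Assumptions 3.1–3.3 hold, normalized as in (3.1). Then Algorithm 3.4 is well defined, evaluates $F$ only at points of $X$ where $c<0$, and satisfies*

$$\operatorname{gap}(x_k)\le4\tau_k\le\frac{64L}k+320L_1\Big(\frac{16}k\Big)^{(1+3\nu)/2},\quad\forall k\ge1.$$

*The first $k$ iterations try at most $2k+\log_2(1/\bar\theta(\tau_{k-1}))$ values of $\theta$. Every weak cluster point of $\{x_k\}$ belongs to $SOL(C,F)$.*

*Proof.* Suppose that the first $k-1$ updates are admissible. In iteration $k$, the algorithm evaluates $F(p(y^0))$ or $F(p(y))$ only after the point concerned has passed (3.4). By Lemmas 3.9 and 3.6(ii), these evaluations take place where $c<0$.

If $\theta\le\bar\theta(\tau_{k-1})$, both tests (3.4) succeed by Lemma 3.6(i). Test (3.7) also succeeds, because $\|y-y^0\|\le\|y-u\|$ by Lemma 2.2(ii) and $L\theta\le\tau_{k-1}/2\le\frac23\tau$. So the line search terminates.

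For the accepted $\theta$, put $e:=T(p(y^0))-T(x_k)$. Then $\|e\|\le\frac23\|y-u\|$ by (3.7). Lemma 2.2(i) gives $\langle y-T(p(y^0)),y-z_k\rangle\le0$. Hence the left side of (3.6) is at most

$$\langle e,y-z_k\rangle-\tfrac12\|y-z_k\|^2\le\tfrac12\|e\|^2\le\tfrac29\|y-u\|^2.$$

By induction, every update is admissible and (3.11) holds.

In iteration $k$, either $\theta_k\ge\theta_{k-1}$ or the value $2\theta_k$ was rejected. Since $\bar\theta(\tau_k)$ is nonincreasing in $k$ and $\bar\theta(1)\le\theta_0$, induction gives $\theta_k\ge\bar\theta(\tau_{k-1})/2$. By Lemma 2.4,

$$k\le\sum_{j=1}^k2\theta_j\Big[\frac{2L}{\tau_{j-1}}+\Big(\frac{80L_1}{\tau_{j-1}}\Big)^q\Big]\le\frac{8L}{\tau_k}+8\Big(\frac{80L_1}{\tau_k}\Big)^q.$$

One of the last two terms is at least $k/2$, which gives the rate.

Iteration $j$ makes at most $2+\log_2(\theta_{j-1}/\theta_j)$ trials. Summing over $j$ gives the stated total.

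Finally, $\langle F(v),x_k-v\rangle\le\operatorname{gap}(x_k)\to0$ for each $v\in C$. The set $C$ is closed and convex, hence weakly closed. The last claim follows from Lemma 2.3. □

## 4 Algorithms of Optimal Order

Algorithm 3.4 reaches accuracy $\varepsilon\le1$ in $O(L/\varepsilon+(L_1/\varepsilon)^q)$ trials. We now charge the first term to $F$ alone and the second to $c$ alone. Throughout this section, Assumptions 3.1–3.3 hold and $L,L_1,\nu$ are known.

### 4.1 Reusing a half-space

**Lemma 4.1.** *Let $K$ be closed and convex, let $\Phi:K\to\mathcal H$ be monotone and $\Lambda$-Lipschitz continuous, and let $y^0=s^0\in K$. For $j\ge1$, put $t_j=j/\Lambda$ and*

$$\begin{aligned}w^j&=(1-\tfrac1j)y^{j-1}+\tfrac1js^{j-1},&r^j&=P_K(y^0-t_j\Phi(w^j)),\\y^j&=(1-\tfrac1j)y^{j-1}+\tfrac1jr^j,&s^j&=P_K(y^0-t_j\Phi(y^j)).\end{aligned}\tag{4.1}$$

*Then $\langle\Phi(y^j),y^j-v\rangle\le\frac\Lambda{2j}\|v-y^0\|^2$ for all $v\in K$.*

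*Proof.* Put $t_0=0$ and

$$\psi_j(v):=t_j\langle\Phi(y^j),y^j-v\rangle-\tfrac12\|v-y^0\|^2.$$

This function is $1$-strongly concave, and its maximizer on $K$ is $s^j$.

We have $t_j(y^j-r^j)=t_{j-1}(y^{j-1}-r^j)$ and $y^{j-1}-r^j=-j(y^j-y^{j-1})$. Monotonicity and strong concavity therefore give

$$\psi_j(r^j)\le\psi_{j-1}(r^j)\le\psi_{j-1}(s^{j-1})-\tfrac12\|r^j-s^{j-1}\|^2.$$

On the other hand, for $v\in K$,

$$\begin{aligned}\psi_j(v)-\psi_j(r^j)&=\langle y^0-t_j\Phi(y^j)-r^j,v-r^j\rangle-\tfrac12\|v-r^j\|^2\\&\overset{(e)}\le t_j\langle\Phi(w^j)-\Phi(y^j),v-r^j\rangle-\tfrac12\|v-r^j\|^2\\&\le\tfrac12t_j^2\Lambda^2\|w^j-y^j\|^2=\tfrac12\|r^j-s^{j-1}\|^2,\end{aligned}$$

where (e) follows from Lemma 2.2(i). Hence $\psi_j(s^j)\le\psi_{j-1}(s^{j-1})\le\dots\le\psi_0(s^0)=0$. □

**Algorithm 4.2** (One linearization per iteration)**.**

**Initialization:** Set $x_0=z_0=0$, $\tau_0=1$ and $k=1$.

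**Step 1.** Set $\theta=(\tau_{k-1}/(80L_1))^q$ and form (3.3).

**Step 2.** Perform $J=\lceil4\Lambda\rceil$ steps of (4.1) with

$$K=C_k,\qquad\Phi(y)=y-T(p(y)),\qquad\Lambda=1+L\theta/\tau,\qquad y^0=P_{C_k}(u).$$

**Step 3.** Update by (3.5) with $y=y^J$, set $k\leftarrow k+1$ and go to Step 1.

**Theorem 4.3.** *Algorithm 4.2 evaluates $F$ only at points of $X$ where $c<0$, and it satisfies (3.11). Its first $k$ iterations use $k$ values of $(c,c')$ and at most $1+10k+16L/\tau_k$ values of $F$. Moreover,*

$$k\le4(80L_1/\tau_k)^q.$$

*Proof.* Note that $\theta\le80^{-1/2}<\frac12$. Suppose that the first $k-1$ updates are admissible. By Lemmas 3.9 and 3.6, every $y\in C_k$ satisfies (3.4) and $c(p(y))<0$. Hence $\Phi$ is defined on the whole of $C_k$, where it is monotone and $\Lambda$-Lipschitz continuous.

Lemma 4.1 with $v=z_k$ gives

$$\langle\Phi(y),y-z_k\rangle\le\tfrac18\|z_k-y^0\|^2\le\tfrac14\|y-z_k\|^2+\tfrac14\|y-y^0\|^2.$$

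Since $\|y-y^0\|\le\|y-u\|$, inequality (3.6) holds. Thus all updates are admissible, and Lemma 3.9 gives (3.11).

Iteration $j$ uses at most $2J\le10+8L\theta_j/\tau_j$ new values of $F$. Also $k=\sum_{j=1}^k\theta_j(80L_1/\tau_{j-1})^q$. Both bounds now follow from Lemma 2.4. □

**Remark 4.4.** The number of linearizations does not depend on the regularity of $F$. Suppose that $F$ is only monotone and continuous on $\{x\in X\mid c(x)<0\}$, possibly unbounded. In Step 2, let $y$ solve $VI(C_k,\Phi)$ exactly, which is possible by Lemma 2.3. Then $z_k=y$ and (3.6) holds. Lemmas 3.6–3.9 do not use Lipschitz continuity of $F$, so (3.11) and the bound on $k$ remain valid.

### 4.2 Reusing a value of the mapping

When $c$ is rough, more linearizations are needed than values of $F$. We then use the following loop. Its data are points $\xi^0,\zeta^0\in X$, weights $\vartheta_i\in(0,1]$, a margin $\delta\in[0,1]$ and a mapping $R$. For $i=1,\dots,m$, compute

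$$\begin{aligned}\omega^i&=(1-\vartheta_i)\xi^{i-1}+\vartheta_i\zeta^{i-1},\\\zeta^i&=P_{Q(\omega^i,\delta)}(R(\zeta^{i-1})),\\\xi^i&=(1-\vartheta_i)\xi^{i-1}+\vartheta_i\zeta^i.\end{aligned}\tag{4.2}$$

Put $\Delta_i:=\|\zeta^i-\zeta^{i-1}\|$. Since $\|\xi^i-\omega^i\|=\vartheta_i\Delta_i$, inequality (3.2) gives

$$c(\xi^i)\le(1-\vartheta_i)c(\xi^{i-1})-\vartheta_i\delta+L_1(\vartheta_i\Delta_i)^{1+\nu}.\tag{4.3}$$

The first use of this loop is to replace the inertial point by a feasible one.

**Lemma 4.5.** *Run (4.2) with $\xi^0=\zeta^0=\omega\in X$, $R=I$ and $\vartheta_i=2/(i+1)$. Then, for every $v\in C(\delta)$,*

$$\|\xi^m-v\|\le\|\omega-v\|,\qquad c(\xi^m)\le-\delta+4L_1m^{-1/q}\|\omega-v\|^{1+\nu}.$$

*Proof.* Lemma 2.2(ii) gives $\|\zeta^i-v\|\le\|\omega-v\|$ and $\sum_i\Delta_i^2\le\|\omega-v\|^2$. The first claim follows, since $\xi^m$ is a convex combination of the points $\zeta^i$.

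Add $\delta$ to both sides of (4.3), multiply by $i(i+1)$ and sum over $i$. The sum telescopes, because $i(i+1)(1-\vartheta_i)=(i-1)i$. As $i(i+1)\vartheta_i^{1+\nu}$ increases with $i$, we obtain

$$c(\xi^m)+\delta\le L_1\vartheta_m^{1+\nu}\sum_{i=1}^m\Delta_i^{1+\nu}\le4L_1m^{-(1+\nu)}m^{(1-\nu)/2}\|\omega-v\|^{1+\nu}.$$

The last step uses Hölder's inequality. □

**Algorithm 4.6** (Two values of $F$ per iteration)**.**

**Initialization:** Set $x_0=z_0=\zeta_0=0$, $\tau_0=1$ and $k=1$.

**Step 1.** Set $\theta=\tau_{k-1}/(2L)$. Define $\tau,\alpha,u,p,\omega,T$ by (3.3), and put $m=\lceil2\theta(60L_1/\tau)^q\rceil$.

**Step 2.** Apply the loop of Lemma 4.5 to $\omega$, with $\delta=\tau/4$. Denote its output $\xi^m$ by $\hat\omega$, and set $\hat T=T(\hat\omega)$.

**Step 3.** Put $A_i=1-\theta+i\theta/m$, and run (4.2) again with

$$\xi^0=x_{k-1},\quad\zeta^0=\alpha\zeta_{k-1},\quad\delta=\frac\tau2,\quad\vartheta_i=\frac\theta{mA_i},\quad R(\zeta)=\frac{m\zeta+\hat T}{m+1}.$$

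Let $y=\frac1m\sum_{i=1}^m\zeta^i$.

**Step 4.** Set $\theta_k=\theta$, $\tau_k=\tau$ and

$$x_k=p(y),\qquad\zeta_k=\zeta^m,\qquad z_k=P_X\big(y+T(x_k)-\hat T\big).$$

Set $k\leftarrow k+1$ and go to Step 1.

**Theorem 4.7.** *Algorithm 4.6 evaluates $F$ only at points of $X$ where $c<0$, and it satisfies (3.11). Its first $k$ iterations use at most $2k+1$ values of $F$ and $2k+16(80L_1/\tau_k)^q$ values of $(c,c')$. Moreover, $k\le4L/\tau_k$.*

*Proof.* We verify the hypotheses of Lemma 3.8 by induction, with

$$W_j(v):=\langle F(x_j),x_j-v\rangle+\tau_jd(z_j,v)+\tau_jd(\zeta_j,v).$$

These functions satisfy (3.8). Suppose that the hypotheses hold up to $k-1$, so that $c(x_{k-1})\le-\tau_{k-1}/2$. Note that $2\theta\le1$ and $L\theta/\tau\le\frac23$.

*Feasibility of $\hat\omega$.* We have $x_{k-1}\in C(\tau/4)$ and $\|\omega-x_{k-1}\|\le2\theta$. Since $1/q\le1+\nu$, the choice of $m$ gives $m^{1/q}\ge(2\theta)^{1+\nu}60L_1/\tau$. By Lemma 4.5,

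$$c(\hat\omega)\le-\frac\tau4+\frac\tau{15}<0,\qquad\|\hat\omega-x_{k-1}\|\le2\theta.$$

Thus $\hat T$ is defined. Using $\|F(x_{k-1})\|\le1+L\le2L$, we get

$$\|\hat T\|\le1+\frac{L\|\hat\omega-x_{k-1}\|+\theta\|F(x_{k-1})\|}\tau\le1+\frac{4L\theta}\tau\le\frac{11}3.\tag{4.4}$$

*Feasibility of $x_k$.* From here on, $\xi^i,\zeta^i,\Delta_i$ refer to Step 3. Put $\rho_k:=\sum_{i=1}^m\Delta_i^2$. We have

$$A_i(1-\vartheta_i)=A_{i-1},\qquad A_i\vartheta_i=\theta/m,\qquad A_0=1-\theta,\qquad A_m=1.$$

Hence $\xi^m=p(y)=x_k$. Moreover, $\vartheta_i\le2\theta/m\le(\tau/(60L_1))^q$. By (4.3), Lemma 3.6(i) and $A_i\le1$,

$$A_ic(\xi^i)\le A_{i-1}c(\xi^{i-1})-\frac{\theta\tau}{2m}+\frac\tau{60}\Big(\frac\theta m+\Delta_i^2\Big).$$

Summing over $i$ gives (3.10).

Let $v\in C(\tau/2)$. Lemma 2.2(i) and (2.1) give

$$\tfrac1m\langle\zeta^i-\hat T,\zeta^i-v\rangle\le\langle\zeta^{i-1}-\zeta^i,\zeta^i-v\rangle=d(\zeta^{i-1},v)-d(\zeta^i,v)-\tfrac12\Delta_i^2.$$

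The left side is convex in $\zeta^i$. Summing and using Jensen's inequality, we obtain

$$\langle y-\hat T,y-v\rangle\le d(\alpha\zeta_{k-1},v)-d(\zeta_k,v)-\tfrac12\rho_k.\tag{4.5}$$

For $v=0$, the left side is at least $-\frac14\|\hat T\|^2$. So (4.4) yields $\rho_k\le1+\frac12\|\hat T\|^2<8$. Then (3.10) gives

$$c(x_k)\le-\frac\tau2+\frac\tau{60}\cdot\frac{17}2<-\frac\tau4.$$

*Proof of (3.9).* We now know that $x_k\in C(\tau/4)$. Lemma 4.5 therefore gives

$$\|\hat\omega-x_k\|\le\|\omega-x_k\|=\theta\|y-u\|.$$

Put $z':=y+T(x_k)-\hat T$. Then $\|z'-y\|\le(L\theta/\tau)\|y-u\|\le\|y-u\|$. By (2.1) and Lemma 2.2(ii), for $v\in C(\tau/2)$,

$$\langle u-z',y-v\rangle\le d(u,v)-d(z',v)\le d(u,v)-d(z_k,v).$$

Since $u-T(x_k)=(u-z')+(y-\hat T)$, adding (4.5) gives

$$\langle u-T(x_k),y-v\rangle\le d(\alpha z_{k-1},v)+d(\alpha\zeta_{k-1},v)-d(z_k,v)-d(\zeta_k,v)-\tfrac12\rho_k.$$

Lemma 3.7 now yields (3.9). This completes the induction, and (3.11) follows from Lemma 3.8.

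*The counts.* We have $\theta_j/\tau_j\ge1/(2L)$, so Lemma 2.4 gives $k\le4L/\tau_k$. Iteration $j$ uses two new values of $F$ and

$$2m\le2+4\theta_j(80L_1/\tau_{j-1})^q$$

values of $(c,c')$. Summing by Lemma 2.4 finishes the proof. □

### 4.3 Complexity and strong convergence

We state the main theorem without the normalization (3.1).

**Theorem 4.8.** *Suppose that Assumptions 3.1–3.3 hold and that $L,L_1,\nu$ are known. Let $G\ge\|F(x_0)\|$ and $0<\varepsilon\le GD$. Then one of Algorithms 4.2 and 4.6, selected in advance from these data, finds $x\in X$ with*

$$c(x)<0\qquad\text{and}\qquad\langle F(x),x-v\rangle\le\varepsilon,\quad\forall v\in C.$$

*It uses*

$$O\Big(\frac{LD^2+GD}\varepsilon\Big)\quad\text{values of }F,\text{ all at points of }X\text{ where }c<0,$$

*and*

$$O\bigg(\Big[\Big(1+\frac{L_1D^{1+\nu}}\sigma\Big)\frac{GD}\varepsilon\Big]^{2/(1+3\nu)}\bigg)\quad\text{values of }(c,c').$$

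*The number of projections, each onto $X$ or onto its intersection with one half-space, is at most a constant times the sum of these bounds. All implied constants are absolute.*

*Proof.* Normalize as in (3.1), so that $\varepsilon\le1$. Put $A:=L/\varepsilon\ge1$ and $B:=(L_1/\varepsilon)^q\ge1$.

By Theorems 4.3 and 4.7, $\tau_k\to0$ in both algorithms. Stop at the first $k$ with $4\tau_k\le\varepsilon$. Then $x_k$ has the required properties by (3.11), and $\tau_k\ge\frac34\tau_{k-1}>3\varepsilon/16$.

If $B\le A$, use Algorithm 4.2. By Theorem 4.3, it takes $O(B)$ values of $(c,c')$ and $O(A+B)=O(A)$ values of $F$.

If $B>A$, use Algorithm 4.6. By Theorem 4.7, it takes $O(A)$ values of $F$ and $O(A+B)=O(B)$ values of $(c,c')$.

Both algorithms make a bounded number of projections per evaluation. Undoing the normalization gives the result. □

Since we control the gap itself, Tikhonov regularization yields strong convergence directly. We return to the normalization (3.1).

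**Corollary 4.9.** *Let $\beta_j,\chi_j\in(0,1]$ tend to zero. Let $x^j$ be the point given by Theorem 4.8 for the mapping $F+\beta_jI$ and the accuracy $\beta_j\chi_j$. Then $\operatorname{gap}(x^j)\le2\beta_j$, and $x^j$ converges strongly to $P_{SOL(C,F)}(0)$.*

*Proof.* For $v\in C$, we have

$$\langle F(x^j),x^j-v\rangle\le\beta_j\chi_j+\beta_j\langle x^j,v\rangle\le2\beta_j.$$

Let $v^j$ solve $VI(C,F+\beta_jI)$. Strong monotonicity gives

$$\beta_j\|x^j-v^j\|^2\le\langle F(x^j)+\beta_jx^j,x^j-v^j\rangle\le\beta_j\chi_j.$$

The conclusion follows from Lemma 2.3. □

As $\chi_j$ may decrease arbitrarily slowly, strong convergence costs only an arbitrarily slowly growing factor in each count.

## 5 Examples and Lower Bounds

The first example shows that Assumption 3.2 cannot be reduced to monotonicity and Lipschitz continuity on $X$ by extending $F$.

**Example 5.1.** Let $X$ be the closed unit disc in $\mathbb R^2$, and let

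$$c(s,t)=-t,\qquad F(s,t)=(2st,-s^2).$$

Then $F$ is the saddle mapping of $ts^2$, which is convex in $s$ and linear in $t$ for $t\ge0$. So $F$ is monotone and Lipschitz continuous on $C$, and Assumptions 3.1–3.3 hold with $x_0=(0,\frac12)$ and $D=\frac32$.

Suppose that a monotone extension of $F$ to $X$ takes the value $(a,b)$ at $(0,-r)$, where $0<r\le1$. Comparison with $F(\pm1,0)=(0,-1)$ gives $\mp a-(1+b)r\ge0$. Hence $b\le-1$. Since $F(0,0)=(0,0)$, no monotone extension to $X$ is continuous.

Next, we show that both orders in Theorem 4.8 are optimal. The constructions are standard; see Guzmán and Nemirovski [12] for the first and Park and Ryu [19] for the second. We include the proofs in our setting.

**Proposition 5.2.** *Let $\mathcal H$ be infinite-dimensional, let $X$ be the closed ball of radius $2$ about $x_0=0$, and let $\nu\in[0,1]$ and $N\ge1$. Consider a deterministic method that returns a point $x\in C$ on every instance of Assumptions 3.1–3.3 with $\sigma=L=L_1=1$ and $\|F(0)\|\le1$.*

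(i) *If it uses at most $N$ values of $(c,c')$, then $\operatorname{gap}(x)\ge\frac1{24}(N+1)^{-(1+3\nu)/2}$ on some instance with a fixed constant $F$.*

(ii) *If it uses at most $N$ values of $F$, then $\operatorname{gap}(x)\ge1/(N+1)$ on some instance with $c\equiv-1$ and $F$ affine and monotone on $\mathcal H$.*

*Proof.* Put $n=N+1$. We may assume that there are exactly $N$ queries of the counted type, and we regard the output as query $n$. After query $i$, we choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the first $i$ queries. Thus query $i$ is orthogonal to $e_i,\dots,e_n$. In each case below, the answer to query $i\le N$ depends only on $e_1,\dots,e_i$, so this construction is consistent.

(i) Write $\mathcal H=\mathcal H_0\times\mathbb R$, take $F\equiv(0,1)$, and choose the vectors $e_i$ in $\mathcal H_0$. Put $\delta=n^{-3/2}/6$ and

$$g(\xi)=\max_{1\le i\le n}\{\langle e_i,\xi\rangle-3i\delta\},\qquad g_\delta(\xi)=\min_{\eta\in\mathcal H_0}\Big\{g(\eta)+\frac{\|\eta-\xi\|^2}{2\delta}\Big\}.$$

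The Moreau envelope $g_\delta$ is convex and $1$-Lipschitz, and its gradient is $\delta^{-1}$-Lipschitz [3]. The minimizer $\eta$ lies within $\delta$ of $\xi$, and $g-\delta/2\le g_\delta\le g$.

Put $h=\frac12\delta^\nu g_\delta$ and $c(\xi,t)=h(\xi)-h(0)-t-1$. Assumption 3.3 holds with $L_1=1$, because

$$\|h'(\xi)-h'(\eta)\|\le\delta^\nu\min\{1,\|\xi-\eta\|/\delta\}\le\|\xi-\eta\|^\nu.$$

Within distance $2\delta$ of a point orthogonal to $e_i,\dots,e_n$, piece $i$ of $g$ dominates all later pieces, since $2\sqrt2<3$. Hence the answer to query $i$, including the constant $h(0)$, does not depend on $e_{i+1},\dots,e_n$.

Let $\xi^*=-n^{-1/2}\sum_ie_i$. Since $|h(\xi^*)-h(0)|\le\frac12$, the point $(\xi^*,h(\xi^*)-h(0)-1)$ lies in $C$. The output $x=(\xi,t)\in C$ has $\xi\perp e_n$. Therefore

$$g_\delta(\xi)\ge-3n\delta-\delta/2,\qquad g_\delta(\xi^*)\le-n^{-1/2}-3\delta,$$

and

$$\operatorname{gap}(x)\ge h(\xi)-h(\xi^*)\ge\frac{\delta^\nu}{4\sqrt n}\ge\frac1{24}n^{-(1+3\nu)/2}.$$

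(ii) Let $S$ be the linear isometry with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=-e_1$, acting as the identity on the orthogonal complement. Put

$$F(x)=\tfrac12(x-Sx)-n^{-1/2}e_1.$$

This mapping is monotone and $1$-Lipschitz, and its value at query $i$ involves only $e_1,\dots,e_i$. It vanishes at the unit vector $x^*=n^{-1/2}\sum_ie_i$.

The output satisfies $x\perp e_n$, so $\langle F(x),x^*\rangle=-1/n$. By monotonicity,

$$\operatorname{gap}(x)=\langle F(x),x\rangle+2\|F(x)\|\ge\langle F(x),x^*\rangle+2\|F(x)\|\ge\frac1n.$$

This completes the proof. □

## 6 Conclusion

On a bounded set with a known radius and Slater point, relaxed projection algorithms need the mapping to be monotone and Lipschitz continuous only on the feasible set. When the smoothness constants are known, the number of values of the mapping and the number of half-spaces can both be kept at their optimal orders, for every Hölder exponent of the constraint gradient. Without these constants, Algorithm 3.4 attains the optimal order of the total count.

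We have not optimized the numerical constants or tested the algorithms numerically. Convergence of the whole sequence is proved only for the regularized scheme of Corollary 4.9. It would be interesting to know whether the iterates of Algorithm 3.4 themselves converge.
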